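\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{cor}[thrm]{Corollary}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{remark}[thrm]{Remark}

\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cond}{\stackrel{d}{\rightarrow}}
\newcommand{\conw}{\stackrel{w}{\rightarrow}}
\newcommand{\Ra}{\mathcal R_\alpha}

\title{Uniform Approximation of Sums by Tempered Stable and Discrete Tempered Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a distribution on $[0,\infty)$ whose tail is regularly varying with index $-\alpha$, $0<\alpha<2$, and temper it by the weight $q(\cdot/\ell)$, where $q$ is bounded and tends to $1$ at zero. We give a necessary and sufficient condition on $q$ under which, for every such distribution, the sum of $n$ independent tempered variables is approximated in Kolmogorov distance by a tempered stable law with the same tempering, as $n$ and $\ell$ tend to infinity at unrelated rates. Under this condition, aperiodic integer-valued sums with $\alpha<1$ are approximated in total variation by shifted discrete tempered stable laws, without thinning. We also characterize the functions $q$ that always give a Gaussian limit when $n$ is large relative to the tempering scale. Finite variance is not sufficient for this.
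\end{abstract}

\section{Introduction}

Tempered stable distributions describe quantities that follow a power law over a long range but whose largest values are damped. They go back to Tweedie (1984) \cite{Tw}, and general classes were developed in Rosi\'nski (2007) \cite{Ro} and in \cite{RS}; see the monograph \cite{Gbook}. An important argument for using them is that they approximate sums of independent and identically distributed (iid) random variables whose heavy tails have been damped in the same way.

Grabchak (2018) \cite{G} made this precise for positive and for integer-valued summands. Let $\mu$ have a tail $\bar\mu$ that is regularly varying with index $-\alpha$, where $0<\alpha<1$, and let $S_{n,\ell}$ be a sum of $n$ iid variables with distribution proportional to $q(y/\ell)\mu(\rd y)$. Suppose that $q$ is continuous almost everywhere (a.e.) and that $n,\ell\to\infty$. The main theorem of \cite{G} gives a positive tempered stable limit if $n\bar\mu(\ell)$ has a limit in $(0,\infty)$, and a stable limit if $n\bar\mu(\ell)\to0$. If $n\bar\mu(\ell)\to\infty$ and $q$ vanishes at infinity, the limit obtained there is zero. A remark in \cite{G} suggests that this last range is Gaussian when the variance is finite. For integer-valued sums, \cite{G} obtains discrete tempered stable limits after thinning with a probability that tends to zero.

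The closest other results modify the large summands instead of reweighting their distribution. In $\mathbb R^d$, Chakrabarty and Meerschaert (2011) \cite{CM} obtain tempered stable limits for monotone tempering when $n\bar\mu(\ell)$ converges to a positive constant. Chakrabarty and Samorodnitsky (2012) \cite{CS} treat all three ranges for truncation with a light-tailed overshoot, and find a Gaussian limit when $n\bar\mu(\ell)\to\infty$. Limit theorems for other particular models are given in \cite{GM}, \cite{JK}, \cite{Pan}, and \cite{Pau}. Stable and Gaussian approximations to the tempered stable laws themselves are studied in \cite{Ro}, \cite{Gbook}, and \cite{BUV}.

In this paper we remove the relation between $n$ and $\ell$ from the theorem of \cite{G}, and we determine exactly when this can be done. We allow every $\alpha\in(0,2)$ and make no assumption of continuity, monotonicity, or decay on $q$ away from zero. Theorem \ref{thrm: main} shows that tempered stable laws with tempering function $q(\cdot/\ell)$ approximate $S_{n,\ell}$ for all $\mu$, as $\min(n,\ell)\to\infty$, if and only if $q$ satisfies one analytic condition, which we call admissibility. Its local part is the a.e.\ continuity assumed in \cite{G}, which is therefore necessary. Its other part concerns the behavior of $q$ at infinity, and it can fail even for completely monotone $q$. Theorem \ref{thrm: hard} characterizes the $q$ for which the range $n\bar\mu(\ell)\to\infty$ is Gaussian for all $\mu$. For $\alpha<1$, admissible $q$, and aperiodic $\mu$, Theorem \ref{thrm: discrete} approximates the unthinned integer-valued sum in total variation. Our results are one-dimensional and give no rates of convergence.

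Our main tool is the ratio of the tail to the truncated second moment, which Feller (1967) \cite{Fe} used to characterize stochastic compactness. The way it is used to bound characteristic functions comes from that theory, see \cite{GJP}. The passage to total variation follows the classical local limit theorems of Gnedenko and Prokhorov, see \cite{Pe}.

We use the following notation. Let $\mathbb R_+=[0,\infty)$ and $\mathbb Z_+=\{0,1,\dots\}$. For a measure $\nu$, let $\bar\nu(t)=\nu((t,\infty))$, and let $\|\cdot\|$ be the total variation norm. The Kolmogorov and total variation distances, $d_K$ and $d_{TV}$, are applied to random variables and to their laws alike. A measure is called nonsingular if it has a nonzero absolutely continuous component. The class of functions that are regularly varying at infinity with index $\beta$ is $RV_\beta$; for Karamata's theorem, Potter's bounds, and the uniform convergence theorem see \cite{BGT}. The phrase ``$n,\ell\to\infty$'' means $\min(n,\ell)\to\infty$, and likewise for other variables. The positive constants $c$ and $C$ may change from line to line.

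\section{Tempered Stable and Discrete Tempered Stable Distributions}

Fix $\alpha\in(0,2)$. A \emph{tempering function} is a bounded Borel function $q:\mathbb R_+\to\mathbb R_+$ with $q(0)=\lim_{x\downarrow0}q(x)=1$. For $\ell>0$ set
$$
q_\ell(y)=q(y/\ell),\qquad M_\ell(\rd y)=q_\ell(y)y^{-1-\alpha}1_{y>0}\,\rd y,\qquad M=M_1.
$$

\begin{defn}
For $\eta\ge0$ and $b\in\mathbb R$, the tempered stable distribution $TS_\alpha(q,\eta,b)$ has characteristic function
$$
\exp\left\{izb+\eta\int\left(e^{izy}-1-iz(y\wedge1)1_{\alpha\ge1}\right)M(\rd y)\right\},\qquad z\in\mathbb R.
$$
For $\alpha<1$, the positive tempered stable distribution is $PTS_\alpha(q,\eta)=TS_\alpha(q,\eta,0)$. The discrete tempered stable distribution $DTS_\alpha(q,\eta)$ is the law of $N_Y$, where $Y\sim PTS_\alpha(q,\eta)$ and $N$ is an independent Poisson process with rate $1$.
\end{defn}

The discrete class was introduced in \cite{G}. For $q\equiv1$ it gives the discrete stable laws of \cite{SvH}, and for $q(x)=e^{-x}$ it gives Poisson-Tweedie laws. For $p\in(0,1]$, the thinning $p\circ X$ of a $\mathbb Z_+$-valued variable $X$ is, given $X$, binomial with parameters $X$ and $p$. Since $p\circ N_Y\eqd N_{pY}$,
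\begin{equation}\label{eq: thin}
W\sim DTS_\alpha(q_\ell,\eta)\quad\mbox{implies}\quad p\circ W\sim DTS_\alpha(q_{p\ell},p^\alpha\eta).
\end{equation}

\section{Admissible Tempering Functions}\label{sec: adm}

For a measure $\nu$ on $\mathbb R_+$ with $0<\int(y^2\wedge1)\nu(\rd y)<\infty$, and for $t>0$, let
$$
V_\nu(t)=t^{-2}\int_{[0,t]}y^2\nu(\rd y),\qquad H_\nu(t)=V_\nu(t)+\bar\nu(t),\qquad F_\nu(t)=\frac{\bar\nu(t)}{V_\nu(t)}.
$$
The function $F_\nu$ is Feller's ratio. Our condition asks that $F_M$ be insensitive to two perturbations: a small change in the exponent $\alpha$, and a small change in the argument of $q$.

Let $\epsilon_0=\min(\alpha,2-\alpha)/2$. For $0<\epsilon\le\epsilon_0$ and $x>0$, let $q^{[\epsilon]}(x)$ and $q^{[-\epsilon]}(x)$ be the supremum and the infimum of $q$ over the open interval $(xe^{-\epsilon},xe^\epsilon)$. These functions are semicontinuous, hence Borel. Let $q^{[0]}=q$. For $|\epsilon|\le\epsilon_0$ define
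$$
\Phi_\epsilon(x)=\frac{G_\epsilon(x)}{D_\epsilon(x)}=\frac{\int_1^\infty q^{[\epsilon]}(xu)\,u^{-1-\alpha+\epsilon}\,\rd u}{\int_0^1q^{[-\epsilon]}(xu)\,u^{1-\alpha+\epsilon}\,\rd u},\qquad x>0.
$$
The numerator $G_\epsilon$ is finite and nondecreasing in $\epsilon$, and the denominator $D_\epsilon$ is positive and nonincreasing in $\epsilon$. Note that $F_{M_\ell}(t)=\Phi_0(t/\ell)$.

\begin{defn}
A tempering function is \emph{admissible} (for the index $\alpha$) if $\Phi_\epsilon\to\Phi_0$ uniformly on $(0,\infty)$ as $\epsilon\to0$.
\end{defn}

\begin{prop}\label{prop: adm}
(a) We have $\Phi_\epsilon\to\Phi_0$ uniformly on every bounded interval $(0,A]$ if and only if $q$ is a.e.\ continuous. Consequently, $q$ is admissible if and only if it is a.e.\ continuous and
\begin{equation}\label{eq: at infinity}
\lim_{\epsilon\downarrow0}\limsup_{x\to\infty}\left[\Phi_\epsilon(x)-\Phi_{-\epsilon}(x)\right]=0.
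\end{equation}
(b) The function $\Phi_0$ is bounded on bounded intervals. If $q$ is admissible, it is bounded on $(0,\infty)$.
\end{prop}

\begin{proof}
(a) Let $q$ be a.e.\ continuous, $x_k\to x\in[0,A]$, and $\epsilon_k\to0$. Then $q^{[\pm\epsilon_k]}(x_ku)\to q(xu)$ for a.e.\ $u$. By dominated convergence, $\Phi_{\epsilon_k}(x_k)$ and $\Phi_0(x_k)$ have the same finite limit, which gives uniform convergence. Conversely, for $\epsilon>0$,
$$
\Phi_\epsilon(x)-\Phi_{-\epsilon}(x)\ge\frac{G_\epsilon(x)-G_{-\epsilon}(x)}{D_0(x)}\ge\frac1{D_0(x)}\int_1^\infty\omega(xu)u^{-1-\alpha}\rd u,
$$
where $\omega(y)$ is the oscillation of $q$ at $y$. If the left side tends to $0$ for every $x$, then $\omega=0$ a.e. The last claim follows from monotonicity in $\epsilon$.

(b) The function $G_0$ is bounded, and $D_0$ is bounded below on bounded intervals. For $\epsilon>0$,
$$
\Phi_\epsilon(x/2)-\Phi_0(x/2)\ge(2^\epsilon-1)\frac{\bar M(x)}{V_M(x/2)}\ge\frac{2^\epsilon-1}4\,\Phi_0(x).
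$$
If $q$ is admissible, the left side is bounded in $x$ when $\epsilon$ is small.
\end{proof}

We will also need the following stronger form of \eqref{eq: at infinity}:
\begin{equation}\label{eq: gauss}
\lim_{\epsilon\downarrow0}\limsup_{x\to\infty}\Phi_\epsilon(x)=0.
\end{equation}

\noindent\textbf{Examples.} \textbf{1.} Suppose that $q(x)=O(x^{-\gamma})$ for some $\gamma>2-\alpha$. For $x\ge1$ we have $G_\epsilon(x)\le Cx^{-\gamma}$ and $D_\epsilon(x)\ge cx^{\alpha-2-\epsilon}$, so \eqref{eq: gauss} holds. If $q$ is also a.e.\ continuous, it is admissible. This covers exponential tempering and truncation.

\textbf{2.} Suppose that $q\in RV_{-\gamma}$ with $\gamma\ge0$, and let $\beta=\alpha+\gamma$. Then $q^{[\epsilon]}(x)\sim e^{\gamma\epsilon}q(x)$, and Karamata's theorem gives
\begin{equation}\label{eq: RV}
\lim_{x\to\infty}\Phi_\epsilon(x)=e^{2\gamma\epsilon}\,\frac{(2-\beta+\epsilon)^+}{\beta-\epsilon}.
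\end{equation}
Thus $q$ is admissible if it is a.e.\ continuous, and \eqref{eq: gauss} holds if and only if $\beta\ge2$.

\textbf{3.} Suppose that $q$ is nonincreasing and $x^\gamma q(x)$ is nondecreasing for some $\gamma\in[0,2-\alpha)$. Such a $q$ need not be regularly varying. Here $|\log(q^{[\epsilon]}/q)|\le\gamma|\epsilon|$, and $q(xu)/q(x)$ lies in $[1,u^{-\gamma}]$ for $u\le1$ and in $[0,1]$ for $u\ge1$. Hence $G_\epsilon/q$ and $D_\epsilon/q$ converge uniformly as $\epsilon\to0$, the first is bounded, and the second is bounded below. So $q$ is admissible.

\textbf{4.} Let $x_k=2^{2^k}$, and let the weights $w_k$, $k\ge1$, be proportional to $2^{-k}x_k^{\alpha-2}$ and sum to one. The function $q(x)=\sum_kw_ke^{-x/x_k}$ is completely monotone. Since
$$
\int y^2M(\rd y)=\Gamma(2-\alpha)\sum_kw_kx_k^{2-\alpha}<\infty,
$$
we have $\Phi_0(x)\to0$ as $x\to\infty$. On the other hand, for $\epsilon>0$ we have $G_\epsilon(x_k)\ge w_k\int_1^\infty e^{-u}u^{-1-\alpha}\rd u$ and
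\begin{align*}
D_\epsilon(x_k)&\le\frac1{2-\alpha}\sum_{j\ge k}w_j+\Gamma(2-\alpha+\epsilon)\sum_{j<k}w_j(x_j/x_k)^{2-\alpha+\epsilon}\\
&\le w_k\left[\frac2{2-\alpha}+C2^k(x_{k-1}/x_k)^\epsilon\right].
\end{align*}
Thus $\liminf_k\Phi_\epsilon(x_k)$ has a positive lower bound that does not depend on $\epsilon$. This $q$ is not admissible, and it violates \eqref{eq: gauss}.

\section{Main Results}

Let $\Ra$ be the set of probability measures $\mu$ on $\mathbb R_+$ with $\bar\mu\in RV_{-\alpha}$. For $\mu\in\Ra$ and large $\ell$, define the probability measure
$$
\mu_\ell(\rd y)=c_\ell\,q_\ell(y)\mu(\rd y),
$$
and let $S_{n,\ell}$ be a sum of $n$ iid variables with distribution $\mu_\ell$. As $\ell\to\infty$ we have $c_\ell\to1$ and $\|\mu_\ell-\mu\|\to0$.

We choose the approximating law by matching two truncated moments. For large $n$ and $\ell$, define $B$, $\eta$, and $m$, all depending on $(n,\ell)$, by
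$$
nH_{\mu_\ell}(B)=1,\qquad \eta H_{M_\ell}(B)=1,\qquad m=n\int(y\wedge B)\mu_\ell(\rd y).
$$
The first equation has a unique solution, because $H_{\mu_\ell}$ decreases continuously from $\bar\mu_\ell(0)$ to $0$, and strictly so once it is below $\bar\mu_\ell(0)$. Since $H_{\mu_\ell}(t)\to H_\mu(t)>0$ for each $t$, we have $B\to\infty$ as $n,\ell\to\infty$. Let $T_{n,\ell}$ have characteristic function
$$
\exp\left\{izm+\eta\int\left(e^{izy}-1-iz(y\wedge B)\right)M_\ell(\rd y)\right\}.
$$
Then $T_{n,\ell}\sim TS_\alpha(q_\ell,\eta,b)$ for some $b\in\mathbb R$. When $\alpha<1$,
\begin{equation}\label{eq: b}
b=m-\eta\int(y\wedge B)M_\ell(\rd y).
\end{equation}
The results of this section are proved in Section \ref{sec: proofs}.

\begin{thrm}\label{thrm: main}
Let $\alpha\in(0,2)$ and let $q$ be a tempering function. The following are equivalent, where all limits are taken as $n,\ell\to\infty$.
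\begin{enumerate}
\item[(i)] The function $q$ is admissible.
\item[(ii)] For every $\mu\in\Ra$, $d_K(S_{n,\ell},T_{n,\ell})\to0$.
\item[(iii)] For every nonsingular $\mu\in\Ra$, $d_{TV}(S_{n,\ell},T_{n,\ell})\to0$.
\item[(iv)] For every nonsingular $\mu\in\Ra$,
$$
\inf_{\eta'\ge0,\ b'\in\mathbb R}d_K\left(S_{n,\ell},TS_\alpha(q_\ell,\eta',b')\right)\to0.
$$
\end{enumerate}
If $q$ is only assumed to be a.e.\ continuous, the convergence in (ii) still holds along every sequence on which $n\bar\mu(\ell)$ is bounded.
\end{thrm}

The last sentence covers the first two ranges of the theorem of \cite{G}, now for all $\alpha\in(0,2)$. We next consider limits in the third range, which, following \cite{CS}, we call \emph{hard tempering}:
\begin{equation}\label{eq: hard}
\ell\to\infty\quad\mbox{and}\quad n\bar\mu(\ell)\to\infty.
\end{equation}

\begin{thrm}\label{thrm: hard}
Let $\alpha\in(0,2)$ and let $q$ be a tempering function.
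\begin{enumerate}
\item[(a)] If \eqref{eq: gauss} holds, then $(S_{n,\ell}-m)/B\cond\mathcal N(0,1)$ under \eqref{eq: hard} for every $\mu\in\Ra$.
\item[(b)] If \eqref{eq: gauss} fails, then there are a $\mu\in\Ra$ with $\bar\mu(y)\le y^{-\alpha}$ and a sequence satisfying \eqref{eq: hard} along which no affine normalization of $S_{n,\ell}$ converges to $\mathcal N(0,1)$.
\item[(c)] If $q\in RV_{-\gamma}$ and $\beta=\alpha+\gamma<2$, then, under \eqref{eq: hard} and for every $\mu\in\Ra$, $(S_{n,\ell}-m)/B$ converges to the $\beta$-stable law with characteristic function
$$
\exp\left\{\frac{\beta(2-\beta)}2\int_0^\infty\left(e^{izu}-1-iz(u\wedge1)\right)u^{-1-\beta}\rd u\right\}.
$$
\end{enumerate}
\end{thrm}

\begin{remark}
The remark following the main theorem of \cite{G} suggests that the sum is close to Gaussian once $n$ is much larger than $\ell^\alpha$, provided that $\mu_\ell$ has a finite variance. As a statement about sequences with $n/\ell^\alpha\to\infty$, this needs a further assumption. Take $q$ from Example 4 and $\mu$ from part (b). For $r>0$,
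$$
\int y^2e^{-y/r}\mu(\rd y)\le2\int_0^\infty ye^{-y/r}\bar\mu(y)\rd y\le2\Gamma(2-\alpha)r^{2-\alpha}.
$$
Taking $r=\ell x_k$ and summing with weights $w_k$ shows that every $\mu_\ell$ has a finite variance. Along the sequence in part (b) we have $n/\ell^\alpha\ge n\bar\mu(\ell)\to\infty$, yet the sums are not asymptotically normal.
\end{remark}

We now turn to integer-valued sums. Call a distribution on $\mathbb Z_+$ \emph{aperiodic} if it is not concentrated on $j+h\mathbb Z$ for any integers $j$ and $h\ge2$. In this setting we prove only the sufficiency of admissibility.

\begin{thrm}\label{thrm: discrete}
Let $\alpha\in(0,1)$, let $q$ be admissible, and let $\mu\in\Ra$ be an aperiodic distribution on $\mathbb Z_+$. Let $W\sim DTS_\alpha(q_\ell,\eta)$ and let $b$ be given by \eqref{eq: b}. Then, as $n,\ell\to\infty$,
$$
B\sup_{j\in\mathbb Z}\left|P(S_{n,\ell}=j)-P(W+\lfloor b\rfloor=j)\right|\to0
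\quad\mbox{and}\quad d_{TV}(S_{n,\ell},W+\lfloor b\rfloor)\to0.
$$
\end{thrm}

For the a.e.\ continuous functions of Example 1, no shift is needed.

\begin{cor}\label{cor: no shift}
Let $\alpha\in(0,1)$ and $\mu\in\Ra$. Let $q$ be an a.e.\ continuous tempering function with $q(x)=O(x^{-\gamma})$ for some $\gamma>2-\alpha$, and set $\eta^*=m/\int(y\wedge B)M_\ell(\rd y)$. Then, as $n,\ell\to\infty$,
$$
d_K\left(S_{n,\ell},PTS_\alpha(q_\ell,\eta^*)\right)\to0.
$$
If $\mu$ is an aperiodic distribution on $\mathbb Z_+$, then also
$$
\sup_{0<p\le1}d_{TV}\left(p\circ S_{n,\ell},DTS_\alpha(q_{p\ell},p^\alpha\eta^*)\right)\to0.
$$
\end{cor}

\section{Proofs}\label{sec: proofs}

We argue along sequences, whose index is often suppressed. By Fubini's theorem $H_\nu(t)=2\int_t^\infty V_\nu(y)\rd y/y$, and therefore
\begin{equation}\label{eq: ode}
\log\frac{H_\nu(t)}{H_\nu(tu)}=\int_1^u\frac2{1+F_\nu(tv)}\,\frac{\rd v}v,\qquad t,u>0.
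\end{equation}
Define the Khintchine measure of $\nu$ at scale $t$ by
$$
K^t_\nu(E)=\int1_E(y/t)\left((y/t)^2\wedge1\right)\nu(\rd y).
$$
Its total mass is $H_\nu(t)$. We regard it as a measure on the compact space $[0,\infty]$, and $\conw$ denotes weak convergence on that space. For $u>0$, the function $g_u(v)=((v/u)^2\wedge1)/(v^2\wedge1)$ extends continuously to $[0,\infty]$, and
\begin{equation}\label{eq: gu}
\int g_u\,\rd K^t_\nu=H_\nu(tu).
\end{equation}
The integrals $\int g_u\rd\kappa$, $u>0$, determine a finite measure $\kappa$ on $[0,\infty]$. Indeed, if $\Pi(\rd v)=\kappa(\rd v)/(v^2\wedge1)$ on $(0,\infty]$, then $u^2\int g_u\rd\kappa=\kappa(\{0\})+2\int_0^uv\,\Pi((v,\infty])\rd v$.

For such a $\kappa$, let $Z_\kappa$ be a $(-\infty,\infty]$-valued random variable with
$$
\rE\left[e^{izZ_\kappa};Z_\kappa<\infty\right]=\exp\int\psi_z\,\rd\kappa,\qquad\psi_z(u)=\frac{e^{izu}-1-iz(u\wedge1)}{u^2\wedge1},
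$$
where $\psi_z(0)=-z^2/2$ and $\psi_z(\infty)=-1-iz$. Thus $Z_\kappa$ is finite with probability $e^{-\kappa(\{\infty\})}>0$, and given this event it is infinitely divisible. By the uniqueness of the L\'evy-Khintchine representation, $Z_\kappa\eqd Z_{\kappa'}+a$ with $a\in\mathbb R$ implies $\kappa=\kappa'$. Convergence in distribution to $Z_\kappa$ means convergence of the distribution functions at all real continuity points. When $\kappa(\{\infty\})=0$, the concentration inequality for infinitely divisible laws (see Chapter III of \cite{Pe}) states that, for an absolute constant $C$,
\begin{equation}\label{eq: conc}
\sup_{r\in\mathbb R}P(r\le Z_\kappa\le r+1)\le C\|\kappa\|^{-1/2}.
\end{equation}

The first lemma is a form of the classical limit theory for triangular arrays, with mass allowed to escape to $+\infty$.

\begin{lemma}\label{lemma: arrays}
(a) If $\kappa_k\conw\kappa$ and $\kappa_k(\{\infty\})=0$, then $Z_{\kappa_k}\cond Z_\kappa$.

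(b) Let $\mu\in\Ra$, let $n,\ell,t\to\infty$, and set $m(t)=n\int(y\wedge t)\mu_\ell(\rd y)$. If $nK^t_{\mu_\ell}\conw\kappa$, then $(S_{n,\ell}-m(t))/t\cond Z_\kappa$.

(c) If, in the setting of (b), $d_K(S_{n,\ell},TS_\alpha(q_\ell,\eta',b'))\to0$ for some sequences $\eta'$ and $b'$, then $\eta'K^t_{M_\ell}\conw\kappa$.
\end{lemma}

\begin{proof}
(a) Let $R_k\to\infty$ so slowly that $\kappa_k((R_k,\infty))\to\kappa(\{\infty\})$. The restriction $\tilde\kappa_k$ of $\kappa_k$ to $[0,R_k]$ then converges weakly on $[0,\infty)$ to the restriction of $\kappa$, and $\psi_z$ is bounded and continuous there. The claim follows because $Z_{\kappa_k}$ is the sum of $Z_{\tilde\kappa_k}-\kappa_k((R_k,\infty))$ and an independent compound Poisson variable with rate $\kappa_k((R_k,\infty))$ and jumps larger than $R_k$.

(b) Write $S_{n,\ell}/t=U_1+\cdots+U_n$, where the $U_i$ are iid copies of $U$ and $tU\sim\mu_\ell$. The sequence $nH_{\mu_\ell}(t)$ is bounded. Since $\mu$ has an infinite second moment, Fatou's lemma gives $t^2H_{\mu_\ell}(t)\to\infty$, and so $n/t^2\to0$. For each $A>0$, the Cauchy-Schwarz inequality gives
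$$
n\left(\rE[U\wedge1]\right)^2\le2nA^2/t^2+2nH_{\mu_\ell}(t)\bar\mu_\ell(A).
$$
As $A$ is arbitrary, the left side tends to $0$.

Choose $R$ as in (a) for the measures $nK^t_{\mu_\ell}$, and let $w=\rE[e^{izU};U\le R]-1$. Then $|w|\le(|z|+2)\rE[U\wedge1]$, so $n|w|^2\to0$. Moreover,
$$
nw-izm(t)/t=n\int_{[0,R]}\psi_z\,\rd K^t_{\mu_\ell}-(1+iz)nP(U>R)\to\int\psi_z\,\rd\kappa.
$$
It follows that
$$
\rE\left[e^{iz(S_{n,\ell}-m(t))/t};\max_iU_i\le R\right]=(1+w)^ne^{-izm(t)/t}\to\exp\int\psi_z\,\rd\kappa.
$$
The same computation with $w+P(U>R)$ in place of $w$ shows that $\sum_iU_i1_{U_i\le R}-m(t)/t$ is tight. On the event $\max_iU_i>R$, the variable $(S_{n,\ell}-m(t))/t$ exceeds this tight variable by at least $R$. This proves (b).

(c) Let $\kappa_k'=\eta'K^t_{M_\ell}$. By (b) and the assumption, there are real $a_k$ with $Z_{\kappa_k'}+a_k\cond Z_\kappa$. Since $P(Z_\kappa<\infty)>0$, \eqref{eq: conc} shows that $\|\kappa_k'\|$ is bounded. Consider a subsequence on which $\kappa_k'\conw\kappa'$ and $a_k\to a\in[-\infty,\infty]$. By (a), $a=\infty$ would force $Z_\kappa=\infty$ almost surely, and $a=-\infty$ would send positive mass to $-\infty$. Hence $a$ is finite, $Z_{\kappa'}+a\eqd Z_\kappa$, and $\kappa'=\kappa$.
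\end{proof}

The next lemma shows how the functions $\Phi_\epsilon$ arise. It holds for every tempering function.

\begin{lemma}\label{lemma: sandwich}
Let $\mu\in\Ra$ and $0<\epsilon\le\epsilon_0$. As $t,\ell\to\infty$,
$$
(1-o(1))\Phi_{-\epsilon}(t/\ell)\le F_{\mu_\ell}(t)\le(1+o(1))\Phi_\epsilon(t/\ell).
$$
\end{lemma}

\begin{proof}
Fix $\delta\in(0,\epsilon)$. Let $x=t/\ell$, $w(u)=\max(u,1/u)^\epsilon$, and $I_j=(e^{j\delta},e^{(j+1)\delta}]$ for $j\in\mathbb Z$. As $y\to\infty$ we have $\mu((y,ye^\delta])\sim\alpha\int_y^{ye^\delta}\bar\mu(v)\rd v/v$. Together with Potter's bounds, this gives a $y_0$ such that
$$
e^{-\delta}\int_{I_j}\frac{u^{-1-\alpha}}{w(u)}\rd u\le\frac{\mu(tI_j)}{\alpha\bar\mu(t)}\le e^\delta\int_{I_j}w(u)u^{-1-\alpha}\rd u
$$
whenever $t\ge y_0$ and $te^{j\delta}\ge y_0$. For $y\in tI_j$ and $u\in I_j$ we have $q^{[-\epsilon]}(xu)\le q_\ell(y)\le q^{[\epsilon]}(xu)$ and $e^{-2\delta}u^2\le(y/t)^2\le e^{2\delta}u^2$. Summing over $j\ge0$ gives
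$$
e^{-\delta}G_{-\epsilon}(x)\le\frac{\bar\mu_\ell(t)}{\alpha c_\ell\bar\mu(t)}\le e^\delta G_\epsilon(x).
$$
Now sum over those $j<0$ with $te^{j\delta}\ge y_0$. The omitted values of $y$ lie in $[0,y_0e^\delta]$. They contribute a bounded amount to each of
$$
\int_{[0,t]}y^2q_\ell(y)\mu(\rd y)\quad\mbox{and}\quad t^{2-\alpha+\epsilon}D_\epsilon(x)=\int_0^tq^{[-\epsilon]}(y/\ell)y^{1-\alpha+\epsilon}\rd y,
$$
and both integrals tend to infinity by Fatou's lemma. Hence
$$
(1-o(1))e^{-3\delta}D_\epsilon(x)\le\frac{V_{\mu_\ell}(t)}{\alpha c_\ell\bar\mu(t)}\le(1+o(1))e^{3\delta}D_{-\epsilon}(x).
$$
Divide the two estimates and use the fact that $\delta$ can be arbitrarily small.
\end{proof}

\begin{lemma}\label{lemma: scale}
Let $\mu\in\Ra$ and let $n,\ell,t\to\infty$ with $nH_{\mu_\ell}(t)\to1$. Then $t/\ell\to\infty$ if and only if $n\bar\mu(\ell)\to\infty$.
\end{lemma}

\begin{proof}
By Karamata's theorem $H_{\mu_\ell}(t)\le CH_\mu(t)\le C\bar\mu(t)$, which is $o(\bar\mu(\ell))$ if $t/\ell\to\infty$. Conversely, choose $a>0$ with $q\ge1/2$ on $[0,a]$. On a subsequence with $t\le A\ell$ we have $H_{\mu_\ell}(t)\ge c\mu((a\ell/2,a\ell])\ge c\bar\mu(\ell)$, so $n\bar\mu(\ell)$ is bounded there.
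\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}: sufficiency]
Assume (i) and take a sequence with $n,\ell\to\infty$. It suffices to prove (ii) and (iii) along a subsequence, so we may assume that the probability measures $nK^B_{\mu_\ell}$ and $\eta K^B_{M_\ell}$ converge weakly to $\kappa$ and $\kappa'$. By Lemma \ref{lemma: sandwich} and Proposition \ref{prop: adm}(b),
\begin{equation}\label{eq: F close}
F_{\mu_\ell}(t)-F_{M_\ell}(t)\to0\qquad\mbox{as }t,\ell\to\infty.
\end{equation}
From \eqref{eq: ode} we get $nH_{\mu_\ell}(Bu)\sim\eta H_{M_\ell}(Bu)$ for every $u>0$. By \eqref{eq: gu}, $\kappa=\kappa'$.

Since $\Phi_0$ is bounded, there are $\theta>0$ and $t_0$ such that $2V_\nu(t)\ge\theta H_\nu(t)$ for $\nu=M_\ell$ and all $t,\ell>0$, and for $\nu=\mu_\ell$ and $t,\ell\ge t_0$. By \eqref{eq: ode}, $t^\theta H_\nu(t)$ is nonincreasing in $t$ on these ranges. It follows that $\kappa(\{\infty\})\le\int g_u\rd\kappa\le u^{-\theta}$ for $u\ge1$, so $Z_\kappa$ is finite. It also follows that
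\begin{equation}\label{eq: V lower}
\begin{aligned}
\eta V_{M_\ell}(1/|s|)&\ge c|Bs|^\theta&&\mbox{for }|s|\ge1/B,\\
nV_{\mu_\ell}(1/|s|)&\ge c|Bs|^\theta&&\mbox{for }1/B\le|s|\le1/t_0.
\end{aligned}
\end{equation}
In particular, $B\le Cn^{1/\theta}$.

By Lemma \ref{lemma: arrays}, both $(S_{n,\ell}-m)/B$ and $(T_{n,\ell}-m)/B$ converge in distribution to $Z_\kappa$. Since $1-\cos v\ge v^2/3$ for $|v|\le1$, \eqref{eq: V lower} bounds the characteristic function of the second variable by $e^{-c|z|^\theta}$ for $|z|\ge1$. By Fourier inversion and Scheff\'e's lemma, $Z_\kappa$ has a bounded continuous density $f$, and $(T_{n,\ell}-m)/B$ converges in total variation. P\'olya's theorem now gives (ii).

Let $\phi$ be the characteristic function of $\mu_\ell$, and let $X,X'$ be independent with this distribution. Choose $A$, and then $0<s_0\le\min(1,1/A,1/t_0)$, so that $P(X'\le A)\ge1/2$ and $\rE[X^2;X\le1/s_0]\ge4A^2$ for large $\ell$. Since $(X-X')^2\ge X^2/2-(X')^2$, for $0<|s|\le s_0$ we have
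$$
1-|\phi(s)|^2\ge\frac{s^2}3\rE\left[(X-X')^2;X\le1/|s|,\ X'\le A\right]\ge\frac{V_{\mu_\ell}(1/|s|)}{24}.
$$
Thus, for every $\mu\in\Ra$,
\begin{equation}\label{eq: cf bound}
|\phi(s)|^n\le e^{-c|Bs|^\theta},\qquad1/B\le|s|\le s_0.
\end{equation}

Now let $\mu$ be nonsingular. Choose a nonzero measure $\sigma\le\mu/2$ with compact support and a bounded density, and let $\hat\sigma$ be its Fourier transform. For large $\ell$, the measure $\sigma_\ell=\mu_\ell-\sigma$ is nonnegative. Remove from $\mu_\ell^{*n}$ the terms $\sigma_\ell^{*n}+n\,\sigma*\sigma_\ell^{*(n-1)}$, whose mass is $O(e^{-cn})$. The Fourier transform of the remaining measure is $\phi^n+O(e^{-cn})$. For $|s|\ge s_0$ its modulus is at most
$$
n^2|\hat\sigma(s)|^2\left(|\hat\sigma(s)|+1-\|\sigma\|\right)^{n-2}\le Ce^{-cn}|\hat\sigma(s)|^2,
$$
and $|\hat\sigma|^2$ is integrable. Center this measure by $m$ and scale it by $B$. By \eqref{eq: cf bound} and $B\le Cn^{1/\theta}$, its Fourier transform converges in $L^1$ to that of $Z_\kappa$. Its density therefore converges to $f$, and Scheff\'e's lemma gives (iii).

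Finally, suppose only that $q$ is a.e.\ continuous and that $n\bar\mu(\ell)$ is bounded. By Lemma \ref{lemma: scale} we may assume that $B/\ell\to x<\infty$. Lemma \ref{lemma: sandwich} and Proposition \ref{prop: adm} give \eqref{eq: F close} at $t=Bu$ for each $u>0$, so again $\kappa=\kappa'$. By dominated convergence, $\kappa'$ has density proportional to $(u^2\wedge1)q(xu)u^{-1-\alpha}$. Thus $Z_\kappa$ is finite and has an infinite L\'evy measure. Its distribution function is therefore continuous (Theorem 27.4 in \cite{Sa}), and we conclude by Lemma \ref{lemma: arrays} and P\'olya's theorem.
\end{proof}

For the converse we need a supply of measures in $\Ra$. Call a sequence $\nu_k$ of measures on $(0,\infty)$ \emph{nearly Pareto} if their tails are positive and finite and, for some $\delta_k\to0$,
$$
\left|\log\frac{v^\alpha\bar\nu_k(v)}{u^\alpha\bar\nu_k(u)}\right|\le\delta_k\left(1+\log\frac vu\right),\qquad0<u\le v.
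$$
We discard finitely many terms so that $\delta_k\le\epsilon_0$, and we write $\rho_k(\rd y)=q(y)\nu_k(\rd y)$. Each $\nu_k$ has infinite mass near zero, so $\rho_k\ne0$. The next lemma embeds such a sequence in a single distribution.

\begin{lemma}\label{lemma: glue}
Let $\nu_k$ be nearly Pareto and let $x_k>0$. There are a nonsingular $\mu\in\Ra$ with $\bar\mu(y)\le y^{-\alpha}$ and sequences $n_k,\ell_k\to\infty$ with $\ell_kx_k\to\infty$ such that
$$
\sup_{x\ge x_k}\left\|n_kK^{\ell_kx}_{\mu_{\ell_k}}-\frac{K^x_{\rho_k}}{H_{\rho_k}(x_k)}\right\|\to0.
$$
\end{lemma}

\begin{proof}
For fixed $k$ we have $\bar\nu_k(t)\to0$ as $t\to\infty$ and $t^2H_{\nu_k}(t)\to0$ as $t\to0$. We can therefore choose $R_k>k$ with
$$
r_k:=\bar\nu_k(R_k)+(R_kx_k)^{-2}H_{\nu_k}(1/R_k)\le H_{\rho_k}(x_k)/k.
$$
Set $y_0=1$ and $\bar\mu=1$ on $[0,1]$. Given $\bar\mu$ on $[0,y_{k-1}]$, extend it by a multiple of $y^{-\alpha-1/k}$ on $[y_{k-1},\ell_k/R_k]$, and then by $w_k\bar\nu_k(y/\ell_k)$ on $[\ell_k/R_k,y_k]$, where $y_k=\ell_kR_k$. The two multipliers are determined by matching values at the left endpoints. Take $\ell_k$ so large that $\ell_k/R_k>ky_{k-1}$, $\ell_kx_k\ge k$, and $y^\alpha\bar\mu(y)\le1$ on $[0,y_k]$. The last requirement can be met because the value of $y^\alpha\bar\mu(y)$ at $\ell_k/R_k$ tends to $0$ as $\ell_k\to\infty$, while its relative change on the second interval does not depend on $\ell_k$.

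This defines the tail of a nonsingular probability measure $\mu$. For fixed $u>1$ and large $y$, the interval $[y,uy]$ meets at most two of the pieces. It follows that $\mu\in\Ra$.

On $J_k=(\ell_k/R_k,\ell_kR_k]$, the measure $\mu$ is the image of $w_k\nu_k$ under multiplication by $\ell_k$. For $x\ge x_k$, the complement of $J_k$ contributes to $H_\mu(\ell_kx)$ at most
$$
\bar\mu(\ell_kR_k)+(R_kx_k)^{-2}V_\mu(\ell_k/R_k)\le Cw_kr_k,
$$
since $V_\mu\le C\bar\mu$ by Karamata's theorem. The complement of $(1/R_k,R_k]$ contributes at most $r_k$ to $H_{\nu_k}(x)$. As $q$ is bounded,
$$
\left\|(c_{\ell_k}w_k)^{-1}K^{\ell_kx}_{\mu_{\ell_k}}-K^x_{\rho_k}\right\|\le CH_{\rho_k}(x_k)/k.
$$
The result follows with $n_k=\lceil1/H_{\mu_{\ell_k}}(\ell_kx_k)\rceil$, which tends to infinity because $H_{\mu_{\ell_k}}\le CH_\mu$.
\end{proof}

The perturbations in the definition of $\Phi_\epsilon$ can be realized by nearly Pareto sequences.

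\begin{lemma}\label{lemma: extremal}
Let $x_k>0$ and let $\epsilon_k\to0$ with $0<|\epsilon_k|\le\epsilon_0$. There are a nearly Pareto sequence $\nu_k$ and probability measures $\lambda_k$ on $(0,\infty)$ such that
$$
\frac{\lambda_k((1,\infty))}{\lambda_k((0,1])}=\Phi_{\epsilon_k}(x_k)\qquad\mbox{and}\qquad\frac{K^{x_k}_{\rho_k}}{H_{\rho_k}(x_k)}-\lambda_k\conw0.
$$
\end{lemma}

\begin{proof}
Let $\tilde q_k(u)$ equal $q^{[\epsilon_k]}(x_ku)$ for $u>1$ and $q^{[-\epsilon_k]}(x_ku)$ for $u\le1$. Let $h_k=G_{\epsilon_k}(x_k)+D_{\epsilon_k}(x_k)$ and
$$
\lambda_k(\rd u)=h_k^{-1}(u^2\wedge1)\tilde q_k(u)u^{-1-\alpha+\epsilon_k}\rd u.
$$
This gives the first claim. Choose positive numbers $y_1,y_2,\dots$ such that the points $(y_j,q(y_j))$ are dense in the graph of $q$. For $u>0$, let $f_k(u)=y_j/x_k$, where $j$ is the first index with
$$
\left|\log\frac{y_j}{x_ku}\right|<|\epsilon_k|\qquad\mbox{and}\qquad|q(y_j)-\tilde q_k(u)|<h_k/k.
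$$
Such an index exists by the definition of $\tilde q_k$, and $f_k$ is Borel. Let $\nu_k$ be the image of $u^{-1-\alpha+\epsilon_k}\rd u$ under $u\mapsto x_kf_k(u)$. Uniformly in $y$,
$$
\bar\nu_k(y)=e^{O(\epsilon_k)}(y/x_k)^{-\alpha+\epsilon_k}/(\alpha-\epsilon_k),
$$
so the sequence is nearly Pareto. If $g$ is continuous on $[0,\infty]$, then $g\circ\exp$ is uniformly continuous, and hence
\begin{align*}
\int g\,\rd K^{x_k}_{\rho_k}&=\int_0^\infty g(f_k(u))\left(f_k(u)^2\wedge1\right)q(x_kf_k(u))u^{-1-\alpha+\epsilon_k}\rd u\\
&=h_k\left(\int g\,\rd\lambda_k+o(1)\right).
\end{align*}
Dividing by the same relation for $g\equiv1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}: necessity]
Each of (ii) and (iii) implies (iv), so assume (iv). We claim that, for every nearly Pareto sequence and all $0<x_k\le x_k'$,
\begin{equation}\label{eq: rigid}
\frac{K^{x_k'}_{\rho_k}}{H_{\rho_k}(x_k)}-\frac{K^{x_k'}_M}{H_M(x_k)}\conw0.
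\end{equation}
Take $\mu$, $n_k$, and $\ell_k$ from Lemma \ref{lemma: glue}, and take $\eta_k'$ and $b_k'$ for which the distance in (iv) tends to $0$. Consider a subsequence on which both $K^{x_k}_{\rho_k}/H_{\rho_k}(x_k)$ and the first term of \eqref{eq: rigid} converge. Since $K^{\ell x}_{M_\ell}=\ell^{-\alpha}K^x_M$, Lemma \ref{lemma: arrays}(c) with $t=\ell_kx_k$ gives $\eta_k'\ell_k^{-\alpha}H_M(x_k)\to1$. The same lemma with $t=\ell_kx_k'$ then shows that the two terms of \eqref{eq: rigid} have the same limit. This proves the claim, which we apply three times.

\emph{Step 1: $\Phi_0$ is bounded.} Suppose that $R_k:=\Phi_0(x_k')^{1/4}\to\infty$, and let $h_k=\bar M(x_k')$. Then $H_M(x_k')\sim h_k$ and
$$
M((x_k'/R_k,x_k'])\le R_k^2V_M(x_k')=h_k/R_k^2.
$$
Let $\nu_k(\rd y)=L_k(y)y^{-1-\alpha}\rd y$, where $L_k=1$ on $(0,x_k'/R_k]$, $L_k=2$ on $[x_k',\infty)$, and $\log L_k$ is linear in $\log y$ in between. This sequence is nearly Pareto with $\delta_k=\log2/\log R_k$, and $H_{\rho_k}(t)=H_M(t)+h_k+o(h_k)$ uniformly in $t\le x_k'$. Since $H_M(0+)=\infty$, we can choose $x_k<x_k'$ with $H_M(x_k)=2H_M(x_k')$. The total masses of the two terms of \eqref{eq: rigid} then tend to $2/3$ and $1/2$, a contradiction.

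\emph{Step 2: if $\kappa_k:=K^{x_k}_M/H_M(x_k)\conw\kappa$, then $\kappa([0,1/2])>0$ and $\kappa(\{1\})=0$.} By Step 1,
$$
\kappa_k([0,1/2])=\frac{V_M(x_k/2)}{4H_M(x_k)}\ge\frac1{4(1+\sup\Phi_0)}>0,
$$
which gives the first assertion. In particular $a:=\kappa(\{1\})<1$. Let $d_k\downarrow0$ so slowly that $\kappa_k([1-d_k,1+d_k])\to a$. Let $\nu_k$ be the restriction of $y^{-1-\alpha}\rd y$ to the complement of $[(1-d_k)x_k,(1+d_k)x_k]$. This sequence is nearly Pareto, and
$$
K^{x_k}_{\rho_k}/H_{\rho_k}(x_k)\conw(\kappa-a\delta_{\{1\}})/(1-a),
$$
where $\delta_{\{1\}}$ is the unit mass at $1$. By \eqref{eq: rigid} with $x_k'=x_k$, this limit equals $\kappa$. Hence $a=0$.

\emph{Step 3: $q$ is admissible.} Otherwise there are $x_k>0$ and nonzero $\epsilon_k\to0$ with $|\Phi_{\epsilon_k}(x_k)-\Phi_0(x_k)|\ge c$. We may assume that $K^{x_k}_M/H_M(x_k)\conw\kappa$. By \eqref{eq: rigid}, the measures $\lambda_k$ of Lemma \ref{lemma: extremal} also converge to $\kappa$. By Step 2, both $\Phi_0(x_k)$ and $\Phi_{\epsilon_k}(x_k)$ then converge to the finite number $\kappa((1,\infty])/\kappa([0,1])$, a contradiction.
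\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: hard}]
We treat (a) and (c) together, setting $\beta=2$ in (a). By Lemma \ref{lemma: scale}, $B/\ell\to\infty$. Lemma \ref{lemma: sandwich}, combined with \eqref{eq: gauss} or \eqref{eq: RV}, gives $F_{\mu_\ell}(Bv)\to(2-\beta)/\beta$ for every $v>0$. By \eqref{eq: ode}, $nH_{\mu_\ell}(Bu)\to u^{-\beta}$. In view of \eqref{eq: gu}, $nK^B_{\mu_\ell}$ converges to the unit mass at $0$ if $\beta=2$, and to $\frac12\beta(2-\beta)(u^2\wedge1)u^{-1-\beta}\rd u$ if $\beta<2$. Now apply Lemma \ref{lemma: arrays}(b).

For (b), choose $x_k\to\infty$ and $\epsilon_k\downarrow0$ with $\Phi_{\epsilon_k}(x_k)\ge c$. Apply Lemma \ref{lemma: extremal} and then Lemma \ref{lemma: glue}, and put $t_k=\ell_kx_k$. Along a subsequence, $n_kK^{t_k}_{\mu_{\ell_k}}$ converges to a probability measure $\kappa$ with $\kappa([1,\infty])\ge c/(1+c)$. Condition \eqref{eq: hard} holds by Lemma \ref{lemma: scale}, and $(S_{n_k,\ell_k}-m(t_k))/t_k\cond Z_\kappa$.

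Suppose that some affine normalization of these sums converges to $\mathcal N(0,1)$. By P\'olya's theorem their Kolmogorov distance to suitable normal laws tends to $0$, so a sequence of normal laws converges to $Z_\kappa$. Since $P(Z_\kappa<\infty)>0$, the means and variances in that sequence are bounded. Thus $Z_\kappa$ is normal or constant, which contradicts $\kappa([1,\infty])>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: discrete}]
Pass to a subsequence as in the proof of sufficiency, and keep the notation used there. Write $W=N_Y$ with $Y\sim PTS_\alpha(q_\ell,\eta)$, so that $(Y+b-m)/B\cond Z_\kappa$. For fixed $A\le B$,
$$
\frac{m-b}{B^2}=\frac{\int(y\wedge B)M_\ell(\rd y)}{\int(y\wedge B)^2M_\ell(\rd y)}\le\frac{CA^{1-\alpha}}{\int(y\wedge B)^2M_\ell(\rd y)}+\frac1A.
$$
The denominator tends to infinity by Fatou's lemma, so $m-b=o(B^2)$ and $Y/B^2\to0$ in probability. Given $Y$, the variable $W$ has mean and variance $Y$. Hence $(W-Y)/B\to0$ in probability, and $(W+\lfloor b\rfloor-m)/B\cond Z_\kappa$.

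For $|s|\le\pi$, put $u=y(1-\cos s)$ and $v=y\sin s$. Then
$$
\left|\rE e^{isW}\right|=\exp\left\{-\eta\int\left(1-e^{-u}\cos v\right)M_\ell(\rd y)\right\},
$$
and the integrand is nonnegative. If $y|s|\le1$, then $(2ys/\pi)^2\le u^2+v^2\le1$ and
$$
1-e^{-u}\cos v\ge\max\left(1-e^{-u},1-\cos v\right)\ge(u^2+v^2)/6.
$$
By \eqref{eq: V lower}, $|\rE e^{isW}|\le e^{-c|Bs|^\theta}$ for $1/B\le|s|\le\pi$.

Since $\mu$ is aperiodic and $\|\mu_\ell-\mu\|\to0$, we have $|\phi(s)|\le1-c$ for $s_0\le|s|\le\pi$ and large $\ell$. As $n\ge cB^\theta$, the bound \eqref{eq: cf bound} extends to $1/B\le|s|\le\pi$. Fourier inversion on $\mathbb Z$ and dominated convergence now give
$$
\sup_{j\in\mathbb Z}\left|BP(\xi=j)-f\left(\frac{j-m}B\right)\right|\to0
$$
both for $\xi=S_{n,\ell}$ and for $\xi=W+\lfloor b\rfloor$. This proves the first claim. The second follows by summing over $|j-m|\le AB$ and letting $A\to\infty$, since $(\xi-m)/B$ is tight.
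\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: no shift}]
The function $q$ is admissible by Example 1. The proofs of Theorem \ref{thrm: main}(ii) and Theorem \ref{thrm: discrete} remain valid if $\eta$ is multiplied by a factor tending to $1$, and replacing $\eta$ by $\eta^*$ in \eqref{eq: b} gives $b=0$. Thinning does not increase the total variation distance. In view of \eqref{eq: thin}, it therefore suffices to show that $\eta^*\sim\eta$.

Let $t=B\wedge\ell$ and $f_j(u)=(u\wedge(B/t))^jq(tu/\ell)$ for $j=1,2$. The numbers $\eta^*$ and $\eta$ are the values, for $j=1$ and $j=2$, of
\begin{equation}\label{eq: ratio}
nc_\ell\,\frac{\int f_j(y/t)\mu(\rd y)}{t^{-\alpha}\int_0^\infty f_j(u)u^{-1-\alpha}\rd u}.
\end{equation}
Let $\zeta=(2-\gamma)^+<\alpha$ and $h(u)=u\wedge u^\zeta$. Considering the cases $t=B$ and $t=\ell$ shows that $f_j\le Ch$. Since $\zeta<\alpha<1$, Karamata's theorem shows that the finite measures $h(u)\mu(t\,\rd u)/\bar\mu(t)$ converge weakly on $(0,\infty)$ to $\alpha h(u)u^{-1-\alpha}\rd u$.

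Pass to a subsequence on which $t/B$ and $t/\ell$ converge. For a.e.\ $u$, the values $f_j(u_k)$ then converge whenever $u_k\to u$, to a limit $f_j^0(u)$ that is positive for small $u$. As in \cite{G}, the extended continuous mapping theorem, applied here to the bounded functions $f_j/h$, gives
$$
\int f_j(y/t)\mu(\rd y)\sim\alpha\bar\mu(t)\int_0^\infty f_j^0(u)u^{-1-\alpha}\rd u.
$$
By dominated convergence in the denominator, \eqref{eq: ratio} is asymptotic to $\alpha nt^\alpha\bar\mu(t)$ for both values of $j$.
\end{proof}

\end{document}
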